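# Facet Decoding: Provable Hard-Label Sign Recovery on Generic Wide Networks after Bounded Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang *et al.* recently introduced *Normal Alignment* for sign recovery on hard-label (S1) ReLU networks. It performs well on trained models, but its analysis treats the coefficients of the later layers as independent Gaussians. Its exact variant assumes that no confident vote is wrong and that a stacked linear system reaches the required rank.

This work presents *Facet Decoding*, which uses no votes and whose guarantee survives training. Consider networks of fixed depth and a fixed number of classes, with input dimension and hidden widths of order $n$. With high probability over Kaiming initialization, we cover **every** network whose hidden weights have moved by a small constant fraction of their Frobenius norm and by a bounded spectral norm, and whose hidden biases have norm $O(\sqrt n)$. The optimizer, the data and the output layer are arbitrary. To make the network generic, we randomize $O(n)$ low-order bits of each parameter, an exponentially small change. If the classifier is not almost constant on noisy inputs, all signs of any hidden layer are recovered exactly in polynomial time. As in earlier work, arithmetic is exact, and the preceding layers and the unsigned signatures are given.

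The proof shows that, even after such training, a single decision facet is bounded by most neurons of every layer. The result extends to depth polynomial in the width, for a correspondingly smaller training radius, if a transition point with well-scaled preactivations is supplied.

## 1 Introduction

Cryptanalytic extraction reconstructs the parameters of a deep neural network (DNN) from its answers to chosen queries. At CRYPTO 2020, Carlini, Jagielski and Mironov [6] attacked ReLU networks one layer at a time. *Signature recovery* finds each neuron's weights up to a nonzero scalar, and *sign recovery* decides which side of the neuron is active. Their general sign recovery was an exhaustive search. At EUROCRYPT 2024, Canales-Martínez *et al.* [2] replaced it, for raw outputs, by a system of equations (*SOE*) and a statistical test (*Neuron Wiggle*). Foerster *et al.* [10] observed that some neurons resist the statistical test however many points are used. Liu *et al.* [18] responded by combining the two methods.

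**Hard-label extraction.** In the S1 setting, the attacker sees only the predicted class. Chen *et al.* [7] opened this direction at ASIACRYPT 2024. At EUROCRYPT 2025, Carlini *et al.* [5] built an attack on *dual points*, where the decision boundary meets the activation boundary of a neuron. At CRYPTO 2026, Ito, Miura and Todo [13] showed that for some neurons such points are extremely hard to find.

**Existing Sign Recovery Methods in S1 and Their Limitations.** Hard-label *SOE* [3] is exact, but needs a strongly contractive architecture. *Future Toggle* [5], *Normal Alignment* [21] and the *cosine method* [14] handle other layers statistically, and each leaves some wrong signs in the reported experiments. Tang *et al.* [21] remove these errors on their test models with *eSOE+Alignment*. Two gaps remain.

- **Trained weights are dependent.** The statistical analyses use independent or isotropic coefficients. Such models are motivated by initialization, whereas the target of an attack has been trained.
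- **Exactness is conditional.** The guarantee for *eSOE+Alignment* assumes that every eliminated neuron is really inactive and that the remaining system has enough rank.

To our knowledge, no earlier work proves exact S1 sign recovery for non-contractive deep layers whose weights have been changed by training.

**Our Contributions.** We introduce *Facet Decoding*. A decision facet is a convex polyhedron, so the attacker can optimize over it and reach a dual point of each neuron that bounds it. All these dual points share one activation pattern. The bends measured at them therefore fit into one exact equation for the signs.

1. **An Exact Algorithm (Theorem 1).** Suppose the network is generic, and the input dimension and the number of active neurons in each hidden layer are at least $m\ge4$ at a transition point. If at most $m/2$ neurons of the target layer fail to bound the facet, all signs of that layer are found in polynomial time. This includes the neurons that are never reached. The layer may be expansive, and it may be the last hidden layer.

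2. **A Geometric Theorem That Survives Training (Theorem 2).** In a sufficiently wide network, this condition holds at every *regular* transition point, meaning one with enough active neurons and few unusually small or large preactivations. With high probability it holds simultaneously for all hidden weights in an explicit ball around the initialization. The depth may grow as a small power of the width.

3. **Sign Recovery after Arbitrary Bounded Training (Theorem 3).** At fixed depth and comparable widths, regularity need not be assumed. Let each hidden matrix move by at most $\varepsilon\sqrt n$ in Frobenius norm and $O(1)$ in spectral norm, and let the hidden biases have norm $O(\sqrt n)$. After the low-order bits are randomized, two noisy inputs with different labels give, with high probability, a facet from which all signs are recovered.

A Kaiming matrix has Frobenius norm $\Theta(\sqrt n)$, so the third result allows a constant relative change of the weights, chosen with full knowledge of the initialization. In particular, it allows all updates of constant spectral norm and rank up to a small multiple of $n$. Constant spectral norm is the scale associated with feature learning [22].

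**Table 1.** Guarantees for S1 sign recovery.

| Method | Conclusion | Main hypothesis |
|---|---|---|
| Hard-label *SOE* [3] | all signs | strongly contractive layers |
| *Normal Alignment* [21] | one vote beats guessing | independent Gaussian suffix coefficients |
| *eSOE+Alignment* [21] | all signs | correct eliminations and a rank condition |
| *Facet Decoding* | all signs | generic wide network, bounded training |

**Scope.** The results are asymptotic, and we report no experiments. They use exact arithmetic and parameters with linearly many random bits, so they make no claim about 32-bit models. We do not address signature recovery.

**Earlier Ideas Used.** The starting point is the identity of [21] for the two normals at a dual point, and their observation that a known signature exposes relative scale through hard labels. Measuring output coefficients and then solving for signs appears, with raw outputs or gradients, for one hidden layer [19] and for the last hidden layer [2]. Those coefficients are constant, and staying on one facet makes them constant for inner layers too. The lattice step follows Lagarias and Odlyzko [15]. Proposition 4 is a form of the link between restricted isometries, sparse recovery and faces of polytopes [4, 9] that tolerates a low-rank error. Its proof uses Maurey's sampling argument [20]. Gaines and Bi [11] study the number of neighbors of linear regions from a different point of view.

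## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. A vector is *$s$-sparse* if it has at most $s$ nonzero entries.

### 2.1 Notations and Definitions

The network has input dimension $n_0$, hidden widths $n_1,\dots,n_L$, and $q$ classes. Put $n=\max_{l\in[L]}n_l$ and $N=\sum_{l\in[L]}n_l$, and assume $2\le q\le N$. On input $x=h^{(0)}$, it computes
$$y^{(l)}=A^{(l)}h^{(l-1)}+b^{(l)},\qquad h^{(l)}=\operatorname{ReLU}(y^{(l)}),\qquad F(x)=y^{(L+1)}\in\mathbb R^q .$$
The preactivation of a hidden neuron $v$ is $y_v$. The S1 oracle returns the least index that maximizes $F_a(x)$.

**Definition 1 (Patterns).** A *pattern* is a vector $\tau\in\{0,1\}^N$. The pattern of $x$ has $\tau_v=1$ exactly when $y_v(x)>0$. Let $\nu_l$ be the number of ones in layer $l$, and let $\nu_0=n_0$. The pattern is *$m$-rich* if $\nu_l\ge m$ for $0\le l\le L$.

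Replacing each ReLU by multiplication with $\tau_v$ gives affine functions $y_v^\tau$ and $F_a^\tau$. Set
$$D_{ab}^\tau=F_a^\tau-F_b^\tau,\qquad z_v=(2\tau_v-1)\,y_v^\tau .$$
By induction on the layers, $y_v^\tau$ and $F^\tau$ agree with the network wherever all $z_v\ge0$.

**Definition 2 (Transition point, decision facet, bounding neuron).** A point $x_0$ is a *transition point* if no $y_v(x_0)$ vanishes and exactly two logits, $a$ and $b$, are maximal. If $\tau$ is its pattern, its *decision facet* is
$$P=\{x:\ D_{ab}^\tau(x)=0,\quad z_v(x)\ge0\text{ for all }v,\quad D_{ad}^\tau(x)\ge0\text{ for all }d\ne a,b\}.$$
A neuron $v$ *bounds* $P$ if some point of $P$ has $z_v=0$ and satisfies all other inequalities strictly. Such a point is a *dual point* of $v$ on $P$.

**Definition 3 (Suffix coefficient).** Fix $\tau,a,b$ and a hidden layer $k$. Let $w$ be the gradient of $D_{ab}^\tau$ with respect to $y^{(k+1)}$. For $v$ in layer $k$, the coefficient $\gamma_v$ is the inner product of $w$ with column $v$ of $A^{(k+1)}$.

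The chain rule gives
$$\nabla D_{ab}^\tau=\sum_{v\text{ in layer }k}\tau_v\,\gamma_v\,\nabla z_v. \tag{1}$$

**Definition 4 (Initialization and bounded training).** In the Kaiming initialization $A_0$, the entries of the hidden matrices $A_0^{(l)}$ are independent with law $\mathcal N(0,2/n_{l-1})$. A network is *$(\varepsilon,\Lambda)$-trained from $A_0$* if, for all $l\in[L]$,
$$\|A^{(l)}-A_0^{(l)}\|_F\le\varepsilon\sqrt n,\qquad \|A^{(l)}-A_0^{(l)}\|\le\Lambda,\qquad \|b^{(l)}\|\le\Lambda\sqrt n .$$

**Definition 5 (Dithering).** The *$B$-bit dithering* of a network rounds each parameter down to a multiple of $2^{-B}$ and appends $B$ independent uniform bits. Each parameter changes by less than $2^{-B}$.

### 2.2 Extraction Goal and Assumptions

We use the setting of [2, 5, 21].

- **Known architecture.** The attacker knows the dimensions, but need not know $A_0$.
- **Available signatures.** When layer $k$ is attacked, layers $1,\dots,k-1$ are known. The weights and bias of each neuron of layer $k$ are known up to a nonzero scalar.
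- **Precise computation.** Parameters and signatures are rational, and any rational input may be queried and is evaluated exactly. The attacker knows a bound on the total bit length of the parameters. *Polynomial time* refers to this bound and the length of the attacker's input.

**Extraction Goal.** The goal is to find the signs of the unknown scalars. It suffices to find the states $\tau_v$ of layer $k$ at one transition point.

### 2.3 Standard Tools

**(T1) Gaussian concentration [16].** If a set has standard Gaussian measure at least $1/2$, a standard Gaussian vector is at distance more than $r$ from it with probability at most $e^{-r^2/2}$. Also, a $C$-Lipschitz function of such a vector has variance at most $C^2$.

**(T2) Gaussian matrices [8].** An $i\times j$ standard Gaussian matrix has norm at most $\sqrt i+\sqrt j+u$. If $i\ge j$, its least singular value is at least $\sqrt i-\sqrt j-u$. Each bound fails with probability at most $e^{-u^2/2}$.

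**(T3) Schwartz–Zippel.** If independent variables each take any given value with probability at most $p$, a nonzero polynomial of degree $j$ in them vanishes with probability at most $jp$.

**(T4) Optimization from membership [12, Chapters 4 and 6].** Let a full-dimensional rational polytope be given by a membership oracle, an interior point and a bound on the bit length of each defining inequality. One can minimize a rational linear function over it in polynomial time, and find the dimension and a relative interior point of the optimal face.

**(T5) Lattice reduction [12, 17].** Given a rational matrix with $j$ columns and a nonzero kernel, one can find in polynomial time a nonzero integer kernel vector at most $2^{(j-1)/2}$ times as long as a shortest one.

## 3 Existing Sign Recovery Methods in the S1 Setting and Their Limitations

The methods closest to ours can be read from Eq. (1).

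**Hard-Label *SOE*.** This method treats the $n_k$ products $\tau_v\gamma_v$ as real unknowns and looks for the zeros. The vectors $\nabla z_v$ span a space of dimension at most $\min_{l<k}\nu_l$. With equal widths and half of the neurons active, about half of the required equations are missing.

***Normal Alignment*.** Crossing a dual point of $v$ adds or removes one term of Eq. (1). For independent centered Gaussian $\gamma_v$, the side containing that term is more likely to have the longer normal [21]. Training can correlate the $\gamma_v$ with one another and with the earlier layers, and this argument then no longer applies.

***eSOE+Alignment*.** This method deletes unknowns that are voted inactive and stacks equations from neighboring facets. One wrong deletion can invalidate the system.

*Facet Decoding* measures $\gamma_v$ for most neurons, whether they are active or not. Each measurement replaces a real unknown in Eq. (1) by the single bit $\tau_v$.

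## 4 Hard-Label Sign Recovery via *Facet Decoding*

### 4.1 Generic Networks

**Definition 6.** Let $m\ge4$. A network is *$m$-generic* if the following hold for every $m$-rich pattern $\tau$ and all classes $a\ne b$.

- **(G1)** Any $m$ or fewer of the $N+q$ gradients $\nabla y_v^\tau,\nabla F_d^\tau$ are linearly independent.
- **(G2)** Every $\gamma_v$ is nonzero.
- **(G3)** For every pattern $\tau'\ne\tau$, the function $D_{ab}^{\tau'}$ is not a scalar multiple of $D_{ab}^\tau$.
- **(G4)** Let a hidden layer be partitioned into $T$ and $E$ with $|E|\le m/2$. For every nonzero $\zeta\in\mathbb Z^T$ with $\|\zeta\|_\infty\le4^n$,
$$\sum_{v\in T}\zeta_v\gamma_v\nabla z_v\notin\operatorname{span}\{\nabla z_v:v\in E\}.$$

**Proposition 1.** *There is an absolute constant $C$ such that, for $B\ge C(N+n^2/m)$, the $B$-bit dithering of any network is $m$-generic with probability at least $1-2^{-N}$.*

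*Proof.* We first show that each instance of (G1)–(G3) can fail only on the zero set of a nonzero polynomial in the parameters.

For (G1), fix at most $m$ hidden or output neurons. By richness, we can join them to distinct input coordinates by vertex-disjoint paths whose intermediate neurons are active. Give the edges of these paths weight one and all other edges weight zero. The chosen gradients become distinct standard basis vectors, so one of their maximal minors is a nonzero polynomial.

For (G2), $\gamma_v$ is a nonempty signed sum of distinct path monomials.

For (G3), proportionality forces
$$\partial_1D_{ab}^\tau\cdot D_{ab}^{\tau'}(0)-\partial_1D_{ab}^{\tau'}\cdot D_{ab}^\tau(0)=0 .$$
The coefficient of the output bias of class $a$ is $\partial_1D_{ab}^\tau-\partial_1D_{ab}^{\tau'}$. The monomials of $\partial_1D_{ab}^\tau$ list the active paths from the first input to $a$ or $b$. This list is nonempty and determines the pattern. Hence the coefficient is nonzero.

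There are $2^{O(N)}$ such polynomials, each of degree at most $2N$. By (T3), one of (G1)–(G3) fails with probability at most $2^{O(N)-B}$.

Now fix an instance of (G4). If $\zeta$ has at most $\lceil m/2\rceil$ nonzero entries, the instance follows from (G1) and (G2). Otherwise choose a set $S$ of $\lceil m/2\rceil$ indices in its support. Condition on all parameters except the columns of $A^{(k+1)}$ indexed by $S$, where $k$ is the layer in question. This fixes $w$, the gradients of layer $k$, and its coefficients $\gamma_v$ for $v\notin S$.

Unless (G1) or (G2) fails, $w\ne0$ and the gradients indexed by $S\cup E$ are independent. Then at most one value of $(\gamma_v)_{v\in S}$ violates the instance. These coordinates are independent, and each takes any given value with probability at most $2^{-B}$. A union bound over the $2^{O(N+n^2)}$ instances adds at most $2^{O(N+n^2)-Bm/2}$ to the failure probability. ∎

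### 4.2 Reaching Dual Points within One Facet

For the rest of this section, the network is $m$-generic and $x_0$ is a rational transition point with an $m$-rich pattern $\tau$. Write $D=D_{ab}^\tau$, $g=\nabla D$ and $H=\{D=0\}$. By (G1), $g\ne0$.

The affine functions attached to all patterns have coefficients of polynomial bit length, with a common known bound. Thus every "small $\delta$" below can be chosen with polynomial bit length. For the same reason, bisection followed by continued fractions locates a change of label exactly.

Near $x_0$, the label is $a$ where $D>0$ and $b$ where $D<0$. Coordinatewise bisection, as in [5, 7], gives $D$ up to a positive factor. For $v$ in layer $k$, the attacker also knows $z_v$ up to a positive factor. It is the signature composed with the local prefix map, oriented to be positive at $x_0$.

**Proposition 2 (Facet membership).** *Two hard-label queries decide whether a rational point $x\in H$ belongs to $P$.*

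*Proof.* Take a rational basis $e_1,\dots,e_{n_0-1}$ of $g^\perp$. For small $\delta>0$ and $|u|\le1$, put
$$x(u)=x+\delta(x_0-x)+\sum_{j=1}^{n_0-1}\delta^{j+1}e_j+u\,\delta^{n_0+1}g .$$
Let $\varphi$ be a preactivation or a logit difference of any pattern, and expand $\varphi(x(u))$ in powers of $\delta$. Unless $\varphi$ vanishes on all of $H$, one of the coefficients of $1,\delta,\dots,\delta^{n_0}$ is nonzero. The first such coefficient gives the sign of $\varphi(x(u))$ for every $|u|\le1$. We claim that $x\in P$ if and only if $x(1)$ has label $a$ and $x(-1)$ has label $b$.

Let $x\in P$. Each $z_v$, and each $D_{ad}^\tau$ with $d\ne a,b$, is nonnegative at $x$ and positive at $x_0$. It is therefore positive at every $x(u)$. The sign of $D$ then gives the two claimed labels.

Conversely, suppose the labels are $a$ and $b$. By continuity, $F_a=F_b$ at some $x(u)$. Let $\tau'$ be the pattern of this point. Then $D_{ab}^{\tau'}$ vanishes at $x(u)$, hence on $H$, and so is a multiple of $D$. By (G3), $\tau'=\tau$.

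It follows that $z_v(x(u))\ge0$ for every $v$. Since $z_v(x_0)>0$, the expansion of $z_v$ has a positive leading coefficient. This gives $z_v(x)\ge0$ and $z_v(x(1))>0$. In particular $F=F^\tau$ at $x(1)$, where the label $a$ gives $D_{ad}^\tau(x(1))\ge0$. The expansion again yields $D_{ad}^\tau(x)\ge0$. Thus $x\in P$. ∎

**Proposition 3 (Measuring the bends).** *In polynomial time, the attacker finds the set $T$ of neurons of layer $k$ that bound $P$. The attacker also finds $g$ and all $\gamma_v\nabla z_v$ with $v\in T$, up to one common positive factor.*

*Proof.* Intersect $P$ with a cube whose interior contains $x_0$ and a relative interior point of every nonempty face of $P$. A side length with polynomially many bits suffices. Inside $H$, this is a full-dimensional polytope with interior point $x_0$. Use Proposition 2 and (T4) to minimize $z_v$ over it.

By (G1), $g$ and $\nabla z_v$ are independent. If $v$ bounds $P$, the minimum is therefore zero and the optimal face has dimension $n_0-2$.

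Conversely, suppose these two properties hold, and let $x_v$ be a relative interior point of the optimal face. Any other inequality of $P$ that is tight at $x_v$ is tight on the whole face. Its gradient would then lie in $\operatorname{span}\{g,\nabla z_v\}$, which contradicts (G1) because $m\ge4$. Hence $x_v$ is a dual point of $v$ on $P$.

Near $x_v$, no other neuron changes state, and the other logits stay below those of $a$ and $b$. For either value of $\tau_v$, we have $\operatorname{ReLU}(y_v)=\tau_vy_v+\max(0,-z_v)$ there. Consequently,
$$F_a-F_b=D+\gamma_v\max(0,-z_v)\quad\text{near }x_v. \tag{2}$$
Choose directions $e,e'$ with
$$\langle\nabla z_v,e\rangle=-1,\quad\langle g,e\rangle=0,\quad\langle\nabla z_v,e'\rangle=0,\quad\langle g,e'\rangle=1 .$$
At $x_v+\delta(e+ue')$, Eq. (2) equals $\delta(u+\gamma_v)$. Bisection in $u$ finds $\gamma_v$.

The attacker actually works with $D/\mu$ and $z_v/\mu_v$ for unknown $\mu,\mu_v>0$, and so measures $\gamma_v\mu_v/\mu$. Multiplying by the known vector $\nabla z_v/\mu_v$ gives $\gamma_v\nabla z_v/\mu$. This has the same scale as $g/\mu$. ∎

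### 4.3 Decoding the Signs

**Theorem 1 (*Facet Decoding*).** *Let the network be $m$-generic, and let $x_0$ be a given rational transition point with an $m$-rich pattern. Suppose at most $m/2$ neurons of layer $k$ fail to bound its facet. Under the assumptions of Sect. 2.2, all signs of layer $k$ are recovered in deterministic polynomial time.*

*Proof.* Compute $T$ by Proposition 3, and let $E$ be the rest of the layer. The set
$$\mathcal L=\Big\{(\zeta_0,\zeta)\in\mathbb Z\times\mathbb Z^T:\ \zeta_0\,g-\sum_{v\in T}\zeta_v\gamma_v\nabla z_v\in\operatorname{span}\{\nabla z_v:v\in E\}\Big\}$$
is the integer kernel of a known rational matrix. By Eq. (1), it contains $(1,\tau_T)$. So (T5) returns a nonzero $(\zeta_0,\zeta)\in\mathcal L$ of norm at most $2^{n/2}\sqrt{n+1}$.

The vector $(0,\zeta-\zeta_0\tau_T)$ also lies in $\mathcal L$, and its entries have absolute value at most $2^{n/2+1}\sqrt{n+1}\le4^n$. By (G4), it is zero. Hence $\zeta_0\ne0$ and $\tau_T=\zeta/\zeta_0$.

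Subtract the terms indexed by $T$ from Eq. (1). By (G1), the remaining linear system determines the products $\tau_v\gamma_v$ for $v\in E$, up to positive factors. By (G2), such a product is nonzero exactly when $\tau_v=1$. ∎

## 5 Decision Facets after Training

We now establish the hypothesis of Theorem 1. Fix $m\le\min_{0\le l\le L}n_l$ and $\Gamma\ge1$. With a sufficiently small absolute constant $c_0\le1/144$, set
$$s=\Big\lfloor\frac{c_0\,m}{L^2\ln(eN/m)}\Big\rfloor,\qquad t=\Big\lfloor\frac{s}{2500\,\Gamma^2}\Big\rfloor,\qquad R=\frac{s\sqrt{mt}}{144\,L^{3/2}\,n}. \tag{3}$$
Throughout this section we assume $t\ge q$. For constant $L$ and $\Gamma$ and for $m=\Theta(n)$, all three quantities are $\Theta(n)$.

For an $m$-rich pattern $\tau$ and a neuron $v$ of layer $l$, define
$$\kappa_v=\prod_{j=0}^{l-1}\sqrt{2\nu_j/n_j},\qquad M_v=\nabla y_v^\tau/\kappa_v .$$
Let $M$ be the $N\times n_0$ matrix with rows $M_v$.

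**Definition 7 (Regular point).** Put $\rho_v=|y_v(x)|/\kappa_v$, using the pattern of $x$. The point $x$ is *$(m,\Gamma)$-regular* if its pattern is $m$-rich and, for some $\rho>0$:

- at most $s/2$ hidden neurons have $\rho_v<\rho$;
- in each hidden layer, at most $m/4$ neurons have $\rho_v>\Gamma\rho$.

**Definition 8 (Spread pattern).** An $m$-rich pattern is *spread* for a network if there is a matrix $Q$ with $\operatorname{rank}(M-Q)\le t$ and
$$\tfrac14\|\lambda\|\le\|Q^\top\lambda\|\le3\|\lambda\|\qquad\text{for all $s$-sparse }\lambda\in\mathbb R^N. \tag{4}$$

The low-rank part $M-Q$ may be arbitrarily large. It will absorb the directions in which training has acted strongly.

### 5.1 Most Neurons Bound a Spread Facet

**Proposition 4.** *Let $x_0$ be an $(m,\Gamma)$-regular transition point with a spread pattern. All but at most $3s/2$ of the neurons with $\rho_v\le\Gamma\rho$ bound its facet. In particular, at most $m/2$ neurons of each layer fail to bound it.*

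*Proof.* Let $Z=\{v:\rho_v<\rho\}$, so that $|Z|\le s/2$. Call a neuron $i\notin Z$ *blocked* if $\rho_i\le\Gamma\rho$ and $i$ does not bound the facet. We show that fewer than $s$ neurons are blocked.

Let $U_0$ be spanned by the rows of $M-Q$ and the $q$ gradients $\nabla F_d^\tau$. Its dimension is at most $2t$. Put $U=U_0+\operatorname{span}\{Q_v:v\in Z\}$, and let $\bar Q_v$ be the projection of the row $Q_v$ onto $U^\perp$. Then $\|\bar Q_v\|\le3$. A displacement $\delta\in U^\perp$ leaves $F^\tau$ unchanged, as well as $y_v^\tau$ for $v\in Z$. For every $v$, it changes $y_v^\tau/\kappa_v$ by $\langle\bar Q_v,\delta\rangle$.

*Step 1: A blocked neuron is close to the span of a few others.* For a blocked $i$, we claim that
$$\bar Q_i\in\operatorname{conv}\{\pm\Gamma\bar Q_v:v\ne i\}. \tag{5}$$
Otherwise, separation gives $\delta\in U^\perp$ with $\langle\bar Q_i,\delta\rangle>\Gamma\max_{v\ne i}|\langle\bar Q_v,\delta\rangle|$. Multiply $\delta$ by a scalar so that $y_i^\tau(x_0+\delta)=0$. Then, for $v\ne i$,
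$$|\langle\bar Q_v,\delta\rangle|<\rho_i/\Gamma\le\rho .$$
All other inequalities of the facet remain strict at $x_0+\delta$, so $i$ bounds the facet. This contradiction proves Eq. (5).

By Eq. (5), $\bar Q_i$ is the mean of a random vector with values among the $\pm\Gamma\bar Q_v$, $v\ne i$. Put $K=\lceil300\Gamma^2\rceil$. The average of $K$ independent copies has mean squared error at most $9\Gamma^2/K\le3/100$. Hence there is a set $S_i$, with $i\notin S_i$ and $|S_i|\le K$, such that
$$\operatorname{dist}\big(Q_i,\ U+\operatorname{span}\{Q_v:v\in S_i\}\big)^2\le3/100. \tag{6}$$

*Step 2: Few neurons can have this property.* Suppose at least $s$ neurons are blocked. Join two of them, $i$ and $j$, if $j\in S_i$ or $i\in S_j$. This graph has average degree at most $2K$. Since $4t(2K+1)\le s$, Turán's theorem gives an independent set $I$ of size $4t$. The set $I$ is disjoint from $\Omega=Z\cup\bigcup_{i\in I}S_i$, and
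$$|\Omega\cup I|\le s/2+4t(K+1)\le s .$$

Let $\pi$ be the projection orthogonal to all $Q_v$ with $v\in\Omega$. By Eq. (4), the matrix with columns $\pi Q_i$, $i\in I$, has all $4t$ singular values at least $1/4$. As $\dim\pi U_0\le2t$, the Eckart–Young theorem gives
$$\sum_{i\in I}\operatorname{dist}(\pi Q_i,\pi U_0)^2\ge\frac{2t}{16}=\frac t8 .$$
By Eq. (6), the same sum is at most $12t/100$, a contradiction.

The last assertion follows from $3s/2+m/4\le m/2$. ∎

### 5.2 All Rich Patterns Remain Spread

Measure the distance between two sets of hidden weights by
$$\operatorname{dist}(A,A')^2=\sum_{l=1}^L\frac{n_{l-1}}2\,\|A^{(l)}-A'^{(l)}\|_F^2 .$$
In this metric, $A_0$ is a standard Gaussian vector.

Fix an $m$-rich pattern $\tau$. Let $I^{(l)}$ be its diagonal activation matrices, with $I^{(0)}$ the identity. Define
$$W^{(l)}=\sqrt{\frac{n_{l-1}}{2\nu_{l-1}}}\;A^{(l)}I^{(l-1)},\qquad J_{l,j}=W^{(l)}\cdots W^{(j+1)} .$$
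Then $M$ is the stack of $J_{1,0},\dots,J_{L,0}$. Put $\Psi=3\sqrt{n/s}$. Let $\mathcal G_\tau$ be the closed set of hidden weights for which:

- $\frac12\|\lambda\|\le\|M^\top\lambda\|\le2\|\lambda\|$ for all $s$-sparse $\lambda$;
- $\|J_{l,j}\|\le\Psi$ for all $0\le j<l\le L$.

**Proposition 5.** *For each fixed $m$-rich $\tau$, we have $\Pr[A_0\in\mathcal G_\tau]\ge1/2$.*

*Proof.* Fix a set $\Omega$ of $s$ neurons. For $\lambda$ supported on $\Omega$, let $\lambda_l$ be its part in layer $l$, and put $\lambda_0=0$. Define
$$r_L=\lambda_L,\qquad r_{l-1}=\lambda_{l-1}+W^{(l)\top}r_l .$$
Then $r_0=M^\top\lambda$.

Condition on the layers above $l$. As $\lambda$ varies, $r_l$ ranges over a fixed subspace of dimension at most $s$. On this subspace, $W^{(l)\top}$ acts as a Gaussian matrix with $\nu_{l-1}$ nonzero rows and entry variance $1/\nu_{l-1}$.

Split these rows into those inside $\Omega$ and those outside. Put $\eta=1/(4L)$, and apply (T2) with $u=\eta\sqrt m/3\ge\sqrt s$. Except with probability $3e^{-m/(288L^2)}$, the outside part has all singular values in $[1-\eta,1+\eta]$, and the inside part has norm at most $\eta$. The image of the outside part is orthogonal to $\lambda_{l-1}$. Therefore
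$$(1-2\eta)\sqrt{\|\lambda_{l-1}\|^2+\|r_l\|^2}\ \le\ \|r_{l-1}\|\ \le\ (1+2\eta)\sqrt{\|\lambda_{l-1}\|^2+\|r_l\|^2}.$$
We have $(1-2\eta)^L\ge1/2$ and $(1+2\eta)^L\le2$. Induction gives $\|r_0\|\ge\|\lambda\|/2$, and $\|r_j\|\le2\|\lambda\|$ for all $j$.

Over all $\Omega$ and $l$, the failure probability is at most $3L(eN/s)^se^{-m/(288L^2)}$. Since $N\ge Lm$, Eq. (3) gives
$$6L\le eN/s,\qquad s\ln(eN/s)\le c_0\big(4+\ln(2/c_0)\big)\,m/L^2 .$$
So the failure probability is at most $1/2$ when $c_0$ is small.

Finally, if $\lambda$ is supported in layer $l$, then $r_j=J_{l,j}^\top\lambda$ for $j<l$. Thus any $s$ rows of $J_{l,j}$ form a matrix of norm at most $2$. Cutting the rows into blocks, in the manner of [1], gives $\|J_{l,j}\|\le2\sqrt{\lceil n/s\rceil}\le\Psi$. ∎

**Proposition 6.** *If $\operatorname{dist}(A,\mathcal G_\tau)\le2R$, then $\tau$ is spread for $A$.*

*Proof.* Choose $A'\in\mathcal G_\tau$ within distance $2R$, and mark its matrices with a prime. Put $\theta=1/(8L^{3/2}\Psi^2)$. By Eq. (3),
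$$\sum_l\|W^{(l)}-W'^{(l)}\|_F^2\le4R^2/m=\theta^2t .$$
Split the singular values of each difference at $\theta$. This gives
$$W^{(l)}=W'^{(l)}+X_l+Y_l,\qquad\|X_l\|\le\theta,\qquad\sum_l\operatorname{rank}Y_l\le t .$$
Form the products $J''_{l,0}$ from the matrices $W'^{(l)}+X_l$, with $J''_{0,0}$ the identity. Let $Q$ be the stack of $J''_{1,0},\dots,J''_{L,0}$.

In the expansion of $J''_{l,0}$, a term with $j$ factors of type $X$ has norm at most $\theta^j\Psi^{j+1}$. Hence
$$\|J''_{l,0}-J'_{l,0}\|\le\Psi\big((1+\theta\Psi)^L-1\big)\le2L\theta\Psi^2=\frac1{4\sqrt L}.$$
It follows that $\|Q-M'\|\le1/4$, so $Q$ satisfies Eq. (4).

If $Y_lJ''_{l-1,0}\,\delta=0$ for all $l$, induction on $l$ gives $M\delta=Q\delta$. These are at most $t$ independent linear conditions on $\delta$. Thus $\operatorname{rank}(M-Q)\le t$. ∎

**Theorem 2 (Facets of trained networks).** *Let $s,t,R$ be as in Eq. (3), and assume $t\ge q$ and $R^2\ge4N$. With probability at least $1-e^{-R^2/4}$ over $A_0$, the following holds for every network with $\operatorname{dist}(A,A_0)\le R$, whatever its biases and output layer.*

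*At every $(m,\Gamma)$-regular transition point, at most $m/2$ neurons of each hidden layer fail to bound the facet. If the network is also $m$-generic and the point is rational, then under the assumptions of Sect. 2.2, Facet Decoding recovers from it all signs of any hidden layer in polynomial time.*

*Proof.* By Proposition 5 and (T1), $A_0$ is within distance $R$ of $\mathcal G_\tau$ for all $m$-rich $\tau$, except with probability $2^Ne^{-R^2/2}\le e^{-R^2/4}$. Every $A$ in the statement is then within distance $2R$ of each of these sets. Apply Proposition 6, Proposition 4 and Theorem 1. ∎

The proof covers all rich patterns at once. For this reason, the weights and the transition point may depend on $A_0$ in any way.

**Growing depth.** Take equal widths, bounded $q$, $m=\Theta(n)$ and $\Gamma=O(L^3\log(2L))$. This is the value of $\Gamma$ obtained when the $\rho_v$ have bounded mean square and an $O(\rho)$ fraction of them lie below $\rho$. Then $R=\Omega\big(n/(L^{15/2}\log^{5/2}(2L))\big)$. For large $n$, the two numerical hypotheses of Theorem 2 hold up to $L=n^{1/17}$.

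## 6 Sign Recovery from Two Noisy Inputs

In this section, $L$, $q$ and $\Lambda\ge1$ are fixed, $n$ is sufficiently large, and
$$n/\Lambda\le n_l\le\Lambda n\qquad(0\le l\le L). \tag{7}$$
We show that the attacker can find a regular transition point.

### 6.1 Noisy Inputs Are Regular

The idea is that bounded training may change the mean preactivations substantially, but has little effect on how small-variance fluctuations pass through each linear map.

**Proposition 7.** *There are $\alpha,\varepsilon,c>0$ and $\Gamma\ge1$, depending only on $L$ and $\Lambda$, such that the following holds with probability at least $1-e^{-cn}$ over $A_0$.*

*Take any $(\varepsilon,\Lambda)$-trained network, any $\bar x_1,\bar x_2$ of norm at most $\Lambda\sqrt n$, and any $\sigma\in[1/\Lambda,\Lambda]$. Let $\xi_1,\xi_2$ be independent standard Gaussian vectors. With probability at least $1-e^{-cn}$, every point within distance $1$ of the segment from $\bar x_1+\sigma\xi_1$ to $\bar x_2+\sigma\xi_2$ is $(\lceil\alpha n\rceil,\Gamma)$-regular.*

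*Proof.* The constants $C,C_1,C_2,C_3$ below depend only on $L$ and $\Lambda$. In particular, they do not depend on $\varepsilon$, which is chosen last.

By (T2), we may assume $\|A_0^{(l)}\|\le C$. For every trained network, the vector $y(x)\in\mathbb R^N$ of hidden preactivations is then $C$-Lipschitz in $x$, with $\|y(0)\|\le C\sqrt n$. We first treat one input $x=\bar x+\sigma\xi$, where $\|\bar x\|\le\Lambda\sqrt n$ and $\sigma\in[1/(2\Lambda),\Lambda]$. The mean $\mathbb E_\xi\,y(x)$ has norm at most $C_1\sqrt n$.

*Step 1: A comparison network with prescribed means.* Fix $\sigma$ and a vector $\mu\in\mathbb R^N$ with $\|\mu\|\le C_1\sqrt n$. For hidden weights $A'$, define
$$f_0=\sigma\xi,\qquad y'^{(l)}=\mu^{(l)}+A'^{(l)}f_{l-1},\qquad f_l=\operatorname{ReLU}(y'^{(l)})-\mathbb E_\xi\operatorname{ReLU}(y'^{(l)}). \tag{8}$$
Call a vector in $\mathbb R^N$ *$\eta$-good* if each layer has at least $2\alpha n$ coordinates above $1$, and at most $C_2\eta n$ coordinates in total lie in $[-2\eta,2\eta]$. We claim that $\alpha\le1/\Lambda$ and $C_2$ can be chosen with the following property. For each fixed $\eta\in(0,1)$ and Kaiming-distributed $A'$, the vector $y'$ is $\eta$-good with probability $1-o(1)$, uniformly in $\sigma$ and $\mu$.

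Let $\tilde f_l$ and $\tilde y'$ come from an independent copy $\tilde\xi$, with the same weights. We show by induction that $\|f_l-\tilde f_l\|\ge\delta_l\sqrt n$ with probability $1-o(1)$, for constants $\delta_l>0$. The case $l=0$ is immediate.

For the inductive step, condition on $\xi$, $\tilde\xi$ and the layers below $l$. By symmetry, assume $\|f_{l-1}\|\ge\|\tilde f_{l-1}\|$. Then
$$\|f_{l-1}\|\ge\delta_{l-1}\sqrt n/2,\qquad\langle f_{l-1},\,f_{l-1}-\tilde f_{l-1}\rangle\ge0 .$$
For $v$ in layer $l$, the Gaussians $y'_v$ and $y'_v-\tilde y'_v$ thus have nonnegative correlation and variances bounded below. At least half of these neurons have $|\mu_v|\le C$. For each of them, Slepian's inequality shows that both Gaussians exceed $1$ with probability bounded below. In that event, $\operatorname{ReLU}(y'_v)-\operatorname{ReLU}(\tilde y'_v)>1$. The rows of $A'^{(l)}$ are independent, so a Chernoff bound completes the induction.

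Given the weights, $f_l$ and $\tilde f_l$ are independent. Jensen's inequality therefore gives
$$\Pr\big[\|f_l\|<\delta_l\sqrt n/2\big]^2\le\Pr\big[\|f_l-\tilde f_l\|<\delta_l\sqrt n\big]=o(1).$$
Given $f_{l-1}$ of norm at least $\delta_{l-1}\sqrt n/2$, the coordinates of $y'^{(l)}$ are independent Gaussians with variance bounded below. Each lies in $[-2\eta,2\eta]$ with probability at most $C\eta$. Each one with $|\mu_v|\le C$ exceeds $1$ with probability bounded below. Chernoff bounds prove the claim.

Now put $m=\lceil\alpha n\rceil$, so that $s=\Theta(n)$. Fix a constant $\eta<\alpha$ with $(C_2+1)\eta n\le s/2$.

*Step 2: Transfer to every trained network.* Let $\mathcal H(\sigma,\mu)$ be the set of weights $A'$ for which all $\|A'^{(l)}\|\le C$ and $\Pr_\xi[y'\text{ is }\eta\text{-good}]\ge3/4$. By Step 1 and (T2), it has Kaiming measure at least $1/2$.

Take a net of pairs $(\sigma,\mu)$, with mesh $\varepsilon$ in $\sigma$ and mesh $\varepsilon\sqrt n$ in $\mu$. It has at most $(C/\varepsilon)^{N+1}$ elements. By (T1), with probability $1-e^{-\Omega(n^{3/2})}$, the initialization is within distance $n^{3/4}$ of $\mathcal H(\sigma,\mu)$ for every pair in the net. This distance corresponds to Frobenius distance $O(n^{1/4})$ in each layer.

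Fix a trained network, $\bar x$ and $\sigma$. Its preactivations satisfy Eq. (8) with its own weights $A$ and with $\mu=\mathbb E_\xi\,y(x)$. Let $(\sigma',\mu')$ be a nearest pair in the net. Choose $A'\in\mathcal H(\sigma',\mu')$ with $\|A^{(l)}-A'^{(l)}\|_F\le2\varepsilon\sqrt n$ for all $l$, and run both recursions on the same $\xi$.

The centered activations $f_{l-1}$ of the trained network are $C$-Lipschitz in $\xi$. By (T1), their covariance matrix has norm at most $C$. Hence
$$\mathbb E_\xi\big\|(A^{(l)}-A'^{(l)})f_{l-1}\big\|^2\le C\,\|A^{(l)}-A'^{(l)}\|_F^2\le C\varepsilon^2n .$$
ReLU and centering do not increase mean squared distances, and $\|A'^{(l)}\|\le C$. Induction on the layers gives $\mathbb E_\xi\|y-y'\|^2\le C\varepsilon^2n$.

By Markov's inequality, $y(x)$ is within $C\varepsilon\sqrt n$ of an $\eta$-good vector with probability at least $1/2$. Apply (T1) to $\xi$ with radius $\varepsilon\sqrt n$. Since $y$ is Lipschitz, the same statement holds with a larger $C$ and probability at least $1-e^{-\varepsilon^2n/2}$.

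*Step 3: The whole segment.* Each fixed convex combination of the two endpoints is an input of the form just treated, with noise level in $[\sigma/\sqrt2,\sigma]$. Apply Step 2 to $\lceil1/\varepsilon\rceil+1$ equally spaced combinations. With probability $1-e^{-\Omega(n)}$, all of them satisfy its conclusion and both endpoints have norm at most $C\sqrt n$. Then, for every $x$ within distance $1$ of the segment, $y(x)$ has norm at most $C\sqrt n$ and is within $C_3\varepsilon\sqrt n$ of an $\eta$-good vector.

Choose $\varepsilon$ so that $C_3^2\varepsilon^2\le\eta^3$. At most $\eta n$ coordinates of $y(x)$ then differ from the good vector by more than $\eta$. Thus every layer has at least $m$ active neurons, and at most $(C_2+1)\eta n\le s/2$ neurons have $|y_v|\le\eta$. By the norm bound, at most $m/4$ neurons have $|y_v|>2C/\sqrt\alpha$. Finally, all $\kappa_v$ lie between two positive constants. So $x$ is $(m,\Gamma)$-regular for a constant $\Gamma$. ∎

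### 6.2 The Main Theorem

A *noisy source* outputs $\bar x+\sigma\xi$, with coordinates rounded to multiples of $2^{-B}$. Here $\bar x$ has any distribution on the ball of radius $\Lambda\sqrt n$, the noise level $\sigma$ lies in $[1/\Lambda,\Lambda]$, and $\xi$ is an independent standard Gaussian vector. Examples are plain Gaussian inputs and bounded data to which the attacker adds noise.

**Theorem 3 (Sign recovery after bounded training).** *Fix $L$, $q$ and $\Lambda$. There are $\varepsilon,c,C>0$ such that, for large $n$ and dimensions satisfying Eq. (7), the following holds with probability at least $1-e^{-cn}$ over $A_0$.*

*Take any network that is $(\varepsilon,\Lambda)$-trained from $A_0$, and let the oracle evaluate its $B$-bit dithering, where $B\ge Cn$. With probability at least $1-2^{-n}$ over the dithering, the following is true for every hidden layer $k$, every $\beta>0$, and every noisy source under which no label has probability above $1-\beta$.*

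*Under the assumptions of Sect. 2.2, the attacker recovers all signs of layer $k$ with probability at least $1-e^{-cn}/\beta$. The attack draws at most $2/\beta$ samples in expectation and otherwise runs in polynomial time, using only hard-label queries.*

*Proof.* The dithered network is $(2\varepsilon,2\Lambda)$-trained. Take $m=\lceil\alpha n\rceil$ and $\Gamma$ from Proposition 7 for the constant $2\Lambda$. Then $t$ and $R$ are $\Theta(n)$, so $t\ge q$ and $R^2\ge4N$. Also $\operatorname{dist}(A,A_0)^2\le2L\Lambda\varepsilon^2n^2$. For small $\varepsilon$, both Proposition 7 and Theorem 2 apply to the dithered network. Since $N+n^2/m=O(n)$, Proposition 1 makes it $m$-generic with probability at least $1-2^{-n}$.

Let $x_1,x_2$ be independent samples. Rounding moves each by less than $1$. By Proposition 7, every point of the segment $[x_1,x_2]$ is regular, except with probability $e^{-\Omega(n)}$.

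We next exclude degenerate crossings. For an $m$-rich pattern $\tau$, let $\varphi=D_{ab}^\tau$. Let $\psi$ be some $y_v^\tau$, or some $D_{ad}^\tau$ with $d\ne a,b$. Their gradients are independent by (G1), so
$$\varphi(x_1)\psi(x_2)-\varphi(x_2)\psi(x_1)$$
is a nonzero quadratic polynomial in the coordinates of $x_1$ and $x_2$. Given the centers $\bar x_1,\bar x_2$, these coordinates are independent, and each takes any value with probability at most $\Lambda2^{-B}$. There are $2^{O(n)}$ pairs $(\varphi,\psi)$. By (T3), for large $C$, none of the polynomials vanishes, except with probability $e^{-\Omega(n)}$.

In that case, no pair $\varphi,\psi$ has a common zero on the segment, and no $\varphi$ vanishes on the whole segment. Hence every point of the segment where the largest logit is tied is a regular transition point. Its position on the segment is a rational number of polynomial bit length.

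The attacker draws pairs until the two labels differ. Each pair has this property with probability at least $\beta$. So the selected pair fails one of the conditions above with probability at most $e^{-cn}/\beta$. Bisection and continued fractions locate a tie on its segment exactly. By Theorem 2, *Facet Decoding* recovers all signs of layer $k$ from this point. ∎

The same transition point serves every hidden layer.

**Why genericity is needed.** Without it, the oracle need not determine the signs. Take two classes and $n_L>n_{L-1}$, and choose the difference $w\ne0$ of the two output rows with $w^\top A^{(L)}=0$. Then
$$w^\top\operatorname{ReLU}(y^{(L)})-w^\top\operatorname{ReLU}(-y^{(L)})=w^\top b^{(L)}$$
is constant. Reversing every sign of the last hidden layer and shifting one output bias leaves all labels and signatures unchanged.

## 7 Conclusion

*Facet Decoding* recovers the signs of a hidden layer from one decision facet and the bends along its boundary. For generic wide networks of fixed depth and comparable widths, it is exact and runs in polynomial time after any training that respects the bounds of Definition 4, provided the classifier is not almost constant on noisy inputs. For growing depth, it has the same guarantee within the radius of Eq. (3), given a regular transition point. It remains open to find such a point at growing depth, and to obtain a comparable theorem for parameters with only $O(\log n)$ bits.

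## References

1. Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML 2019.
2. I. A. Canales-Martínez, J. Chávez-Saab, A. Hambitzer, F. Rodríguez-Henríquez, N. Satpute, A. Shamir. Polynomial time cryptanalytic extraction of neural network models. EUROCRYPT 2024.
3. I. A. Canales-Martínez, D. Santos. Extracting some layers of deep neural networks in the hard-label setting. LATINCRYPT 2025.
4. E. J. Candès, T. Tao. Decoding by linear programming. IEEE Trans. Inf. Theory 51, 2005.
5. N. Carlini, J. Chávez-Saab, A. Hambitzer, F. Rodríguez-Henríquez, A. Shamir. Polynomial time cryptanalytic extraction of deep neural networks in the hard-label setting. EUROCRYPT 2025.
6. N. Carlini, M. Jagielski, I. Mironov. Cryptanalytic extraction of neural network models. CRYPTO 2020.
7. Y. Chen, X. Dong, J. Guo, Y. Shen, A. Wang, X. Wang. Hard-label cryptanalytic extraction of neural network models. ASIACRYPT 2024.
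8. K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces I, 2001.
9. D. L. Donoho. Neighborly polytopes and sparse solutions of underdetermined linear equations. Technical report, Stanford University, 2005.
10. H. Foerster, R. Mullins, I. Shumailov, J. Hayes. Beyond slow signs in high-fidelity model extraction. NeurIPS 2024.
11. B. B. Gaines, J. Bi. Characterizing the discrete geometry of ReLU networks. arXiv:2606.07728.
12. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
13. A. Ito, T. Miura, Y. Todo. Is the hard-label cryptanalytic model extraction really polynomial? CRYPTO 2026. arXiv:2510.06692.
14. A. Ito, T. Miura, Y. Todo. End-to-end hard-label cryptanalytic model extraction using efficient sign recovery. arXiv:2609.21941.
15. J. C. Lagarias, A. M. Odlyzko. Solving low-density subset sum problems. J. ACM 32, 1985.
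16. M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
17. A. K. Lenstra, H. W. Lenstra, L. Lovász. Factoring polynomials with rational coefficients. Math. Ann. 261, 1982.
18. H. Liu, A. Siproudhis, S. Experton, P. Lorenz, C. Boura, T. Peyrin. Navigating the deep: end-to-end extraction on deep neural networks. EUROCRYPT 2026. arXiv:2506.17047.
19. S. Milli, L. Schmidt, A. D. Dragan, M. Hardt. Model reconstruction from model explanations. FAT* 2019.
20. G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1980–1981.
21. S. Tang, Z. Chen, Y. Su, Z. Gao, L. Qin, X. Dong. Normal Alignment: improved cryptanalytic sign recovery on hard-label networks. arXiv:2609.18751.
22. G. Yang, J. B. Simon, J. Bernstein. A spectral condition for feature learning. arXiv:2310.17813.
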